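# Finding the $M$ Most Probable Configurations of Many-State Models with Fewer Max-Marginal Calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Best Max-Marginal First algorithm of Yanover and Weiss finds the $M$ most probable configurations of a graphical model with $2M$ calculations of max-marginals, provided that these are exact and no two configurations tie. Under the same assumptions, we show that $O((1+M/q)\log q)$ calculations suffice in expectation when every variable has at most $q$ states. The algorithm is randomized and always correct. Each calculation is on a model with the same number of variables and at most $q$ states per variable, whose graph is the original one together with a chain. For connected graphs of bounded degree, no new edges are needed.

A second algorithm is deterministic and only deletes states. If the cost of a calculation grows as a fixed power $\alpha>1$ of the number of states, all its calculations together cost as much as $O(1+M/q)$ full ones. It also has guarantees under ties and under multiplicative errors in the max-marginals. Black-box lower bounds show that, with sufficiently many variables, the first bound is optimal within a factor $O(\log M)$ for $M\ge q$, and the second is optimal within a constant factor among deterministic algorithms that only delete states.

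## 1 Introduction

Many applications of graphical models need a list of the $M$ most probable configurations (MPCs). Often each variable has many states, such as the rotamers of a protein side chain or the positions of a body part in an image. When a junction tree is too large to build, a natural approach is to reduce the problem to repeated calculation of max-marginals (MMs). This paper asks how many such calculations are needed.

Lawler's method [6] solves $O(MN)$ optimization problems for a model with $N$ variables, and Nilsson [7] gave an efficient version for junction trees. Hamacher and Queyranne [5] use $O(M)$ second-best computations instead. Yanover and Weiss [13] showed that MMs alone suffice: their Best Max-Marginal First (BMMF) algorithm calculates them $2M$ times. Later work developed linear programming relaxations [4, 1] and heuristic search [3]. To our knowledge, $2M$ has remained the best general bound on the number of MM calculations. Pillutla et al. [9], for example, use BMMF with this count, and note that it has no guarantee when the MMs are approximate.

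BMMF spends two tables of MMs on each configuration, although one row of a table gives the weights of up to $q$ different configurations. We exploit this in two ways.

- **Fewer calculations.** With exact MMs and no ties, an expected $O((1+M/q)\log q)$ calculations suffice (Claim 3). For $M\le q/4$ the bound is $2\log M+3$. These calculations keep the number of variables and the bound $q$ on the number of states, but add constraints between consecutive variables. On a connected graph of bounded degree, or a graph with a given Hamiltonian path, the constraints can be placed on existing edges (Claim 4).
- **Cheaper calculations.** Suppose that, like BMMF, we may only delete states, and that cost grows as a fixed power $\alpha>1$ of the number of states. Then the total cost falls from $2M$ full calculations to $O(1+M/q)$ (Claims 1 and 2). Section 3 extends this to approximate MMs and to ties, with correspondingly larger bounds.

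Claim 5 gives lower bounds for algorithms that see the model only through such calculations. In particular, a deterministic algorithm of this kind that only deletes states needs $2M-4$ calculations when $N$ is large enough. This is why the first result uses additional constraints and the second measures cost.

Several of our tools are known. Pruning by MMs goes back to Sixtus and Ortmanns [10]. Structured prediction cascades [12] alternate such pruning with refinement of the state space. Random parities were used to isolate solutions by Valiant and Vazirani [11], and were combined with MAP inference by Ermon et al. [2]. Expressing a global constraint by an automaton along a chain is standard [8], and the accounting for balanced splits is the one familiar from B-trees. Our contribution is to combine these tools into reductions with the bounds above.

## 2 Exact algorithms

The hidden variables are $X_1,\dots,X_N$, each with at most $q\ge2$ states. The *weight* $P(x)\ge0$ of a configuration is the product of the model's factors, with the evidence absorbed. Let $p_1\ge p_2\ge\cdots$ be the weights, listed with multiplicity and padded with zeros. When seeking the $M$ MPCs we assume $p_M>0$. The *strict order assumption* says that no two configurations have the same positive weight. Logarithms are to base 2.

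A *box* is a product $B=B_1\times\cdots\times B_N$ of nonempty sets of states, and its *width* is $\max_i|B_i|$. Its MMs are
$$\mathsf{MM}_B(i,j)=\max\{P(x):x\in B,\ x(i)=j\},\qquad j\in B_i. \tag{1}$$
A configuration attaining this maximum is a *witness* for $(i,j)$. Different states of one variable have different witnesses.

A *call* on $B$ returns a table $S$, with one row for each variable, such that
$$\mathsf{MM}_B(i,j)\le S(i,j)\le\rho\,\mathsf{MM}_B(i,j). \tag{2}$$
Exact calls have $\rho=1$. We carry a general $\rho\ge1$ through the first proofs so that Section 3 can reuse them.

Let $\kappa_t(S)$ be the maximum over all rows of the $(t+1)$-st largest entry of the row. A row with at most $t$ entries contributes zero. To *prune to width $t$* is to keep, in each row, only the $t$ states with the largest entries.

*Pruning lemma:* Pruning to width $t$ removes only configurations of weight at most $\kappa_t(S)$. Moreover, $\kappa_t(S)\le\rho\,p_{t+1}$.

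*Proof:* A removed configuration $x$ uses a deleted state at some variable $i$, so $P(x)\le S(i,x(i))\le\kappa_t(S)$. If $\kappa_t(S)>0$, some row has $t+1$ entries that are at least $\kappa_t(S)$. Their witnesses are $t+1$ distinct configurations of weight at least $\kappa_t(S)/\rho$. □

### 2.1 Best Max-Marginal First and balanced splits

BMMF maintains a partition of the configurations into boxes. In each iteration it selects the best unused table entry $(i,j)$, splits the corresponding box by the conditions $x(i)=j$ and $x(i)\ne j$, and makes a call on both parts. Each part is known to contain one highly ranked configuration.

The next lemma shows that if each part is known to contain $h$ such configurations, then $M/h$ splits are enough. The configurations themselves need not be identified.

*Splitting lemma:* Let $h\ge1$ be an integer. Start with a finite family of disjoint sets of configurations, each with a nonnegative *key*. Suppose we have a rule that applies to every set of key $\kappa>0$, including the sets it produces. It partitions the set into two parts, each having key at most $\kappa$ and containing at least $h$ configurations of weight at least $\kappa/\rho$. Apply the rule to a set of largest key $\lfloor M/h\rfloor$ times, stopping early if all keys are zero. Then every final key is at most $\rho\,p_{M+1}$.

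*Proof:* Put $s=\lfloor M/h\rfloor$, and let $\kappa$ be the largest final key. We may assume $\kappa>0$. For the analysis, split a set of key $\kappa$ as well. The largest key never increases, so all $s+1$ splits were made at keys of at least $\kappa$.

Each split removes one set and creates two, so the family now includes at least $s+1$ sets created by splits. They are disjoint, and together contain at least $(s+1)h\ge M+1$ configurations of weight at least $\kappa/\rho$. Hence $p_{M+1}\ge\kappa/\rho$. □

### 2.2 Cheaper calculations: Balanced Narrowing

As an example, take $t=3$ and exact calls, and suppose that the row attaining $\kappa_3(S)$ is $9,8,7,6,2,1$. Pruning now could lose a configuration of weight 6. We instead deal the states alternately into two boxes, which receive $9,7,2$ and $8,6,1$. Each box then contains two configurations of weight at least 6, as the splitting lemma requires for $h=2$.

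**Procedure $\mathsf{NARROW}(\mathcal F,t)$, for a family $\mathcal F$ of disjoint boxes:**

1. Make a call on each box. The key of a box with table $S$ is $\kappa_t(S)$.
2. Repeat the following $\lfloor M/\lceil t/2\rceil\rfloor$ times, stopping early if all keys are zero.
   - Take a box of largest key, and sort a row attaining that key in decreasing order.
   - Replace the box by two children. In that row, one child gets the states in odd positions and the other gets those in even positions.
   - Make a call on each child. Replace each new entry by the minimum of itself and the parent's entry.
3. Prune every box to width $t$.

*Narrowing lemma:* The procedure makes at most $|\mathcal F|+4M/t$ calls and returns at most $|\mathcal F|+2M/t$ disjoint boxes of width at most $t$. Every lost configuration has weight at most the largest key in step 3, and that key is at most $\rho\,p_{M+1}$.

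*Proof:* There are at most $2M/t$ splits, which gives both counts. A parent's entry is an upper bound on the child's MM, so taking the minimum preserves (2). It also ensures that a child's key is at most its parent's.

When a box of key $\kappa>0$ is split, each child receives at least $\lfloor(t+1)/2\rfloor=\lceil t/2\rceil$ of the first $t+1$ states of the sorted row. The witnesses of these states lie in that child and have weight at least $\kappa/\rho$. The splitting lemma now bounds the final keys, and the pruning lemma bounds the lost weights. □

**The Balanced Narrowing (BN) algorithm:**

1. Make a call on the whole space and prune it to width $w=\min(q,M)$. Let $\mathcal F$ consist of the resulting box.
2. For each power of two $t<w$, from the largest down to $t=1$, replace $\mathcal F$ by $\mathsf{NARROW}(\mathcal F,t)$.
3. Every box is now a single configuration. Evaluate their weights and return them in decreasing order. Also return $\tau$, the largest key of any box at the time it was pruned, counting $\kappa_w$ in step 1.

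*Claim 1:* BN returns at most $4M$ configurations. Every other configuration has weight at most $\tau$, and $\tau\le\rho\,p_{M+1}$. In particular, with exact calls and strict order, the first $M$ configurations returned are the $M$ MPCs.

*Proof:* In step 1, either $w=q$ and the key is zero, or $w=M$ and the pruning lemma applies. The narrowing lemma covers all later pruning. This proves both statements about $\tau$. Under strict order $p_M>p_{M+1}$, so exact calls lose none of the $M$ MPCs.

If $w=1$, one configuration is returned. Otherwise let $t_0<M$ be the first value of $t$. Before phase $t$,
$$|\mathcal F|\le1+\frac{2M}{t}-\frac{2M}{t_0}\le\frac{2M}{t}. \tag{3}$$
After phase $t=1$ there are therefore at most $4M$ boxes. □

We measure cost as follows.

*Cost assumption:* A call of width $u$ costs at most $T(u/q)^\alpha$, for some fixed $\alpha>1$.

Here $T$ is the cost bound for a full calculation. The usual bound for a fixed number of max-product sweeps on a pairwise model has this form with $\alpha=2$. Variable elimination in a fixed order, with cliques of at most $c\ge2$ variables, has it with $\alpha=c$.

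*Claim 2:* BN makes $O(M)$ calls. Under the cost assumption, the calls after the first have total cost $O(MT/q)$. The total cost is thus $O(1+M/q)\,T$.

*Proof:* By (3) and the narrowing lemma, phase $t$ makes at most $6M/t$ calls, each of width at most $2t$. The phases therefore make at most $12M$ calls, with total cost at most
$$\sum_t\frac{6M}{t}\,T\Big(\frac{2t}{q}\Big)^{\alpha}=\frac{12MT}{q}\sum_t\Big(\frac{2t}{q}\Big)^{\alpha-1}=O\Big(\frac{MT}{q}\Big).$$
The last sum is geometric, since $t$ ranges over powers of two below $q$. The final evaluations amount to at most $4M$ calls of width one, which cost at most $4MT/q$. □

For comparison, BMMF constrains at most $M-1$ variables in any call. If $N\gg M$ and all variables have $q$ states, each of its calls leaves nearly the whole model intact.

### 2.3 Fewer calculations: Hashed Interval Search

In this subsection calls are exact and strict order holds. We reduce the number of calls by reusing the states that pruning frees.

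An *encoded model* for a set $R$ of configurations has variables $Y_1,\dots,Y_N$, where each state of $Y_i$ stands for a state of $X_i$. Its factors are the original factors, evaluated on the states represented, together with 0/1 factors on single variables and on consecutive pairs $(Y_i,Y_{i+1})$. We require that the sequences satisfying the 0/1 factors represent exactly the members of $R$, each once.

The MM of a state is then the largest weight of a member of $R$ that uses it, or zero if there is none. Deleting states gives an encoded model for a subset of $R$. A call may now be made on any encoded model with **at most $q$ states per variable**.

We first show how to find up to $q/4$ best configurations with logarithmically many calls. Each state will carry a *tag*, a bit string that is initially empty. All the states used by one configuration carry the same tag.

**Procedure $\mathsf{TOP}(R,L)$, for $1\le L\le q/4$ and an encoded model of $R$ with at most $q$ states per variable:**

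1. Make a call. For each tag $\gamma$, let $V(\gamma)$ be the largest MM of a state of $Y_1$ with that tag. Let $\theta$ be the $L$-th largest of these values, or zero if fewer than $L$ are positive. A state is *live* if its MM is positive and at least $\theta$.
2. If no variable has two live states with the same tag, stop. For each tag carried by a live state, output the configuration spelled by the live states with that tag.
3. Otherwise keep the $L$ states with the largest MMs at each variable.
4. Draw a fresh independent uniform bit $c_i(j)$ for each state $j$ of each $X_i$. Replace every remaining state $s$ of $Y_i$ by four states $(s,e_i,g_i)$, with $e_i,g_i\in\{0,1\}$. Impose
$$e_0=0,\qquad e_i=e_{i-1}\oplus c_i(x(i)),\qquad g_1=\cdots=g_N=e_N, \tag{4}$$
where $x(i)$ is the state represented by $Y_i$. Append $g_i$ to the tag and return to step 1.

The constraints (4) involve only single variables and consecutive pairs. They extend each surviving configuration in exactly one way, and append the parity $\bigoplus_i c_i(x(i))$ to its tag. The new model has at most $4L\le q$ states per variable.

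*Hashing lemma:* Let $A$ consist of the $L$ best configurations of positive weight in $R$, or of all of them if there are fewer than $L$. Then $\mathsf{TOP}(R,L)$ outputs exactly $A$, after at most $2\log L+3$ calls in expectation.

*Proof:* We first show that $A$ always survives step 3. Take $x\in A$ and a variable $Y_i$. The states of $Y_i$ with MM at least $P(x)$ have distinct witnesses, and by strict order these witnesses belong to $A$. So there are at most $L$ such states. All of them are kept, including the one used by $x$.

Next we show that the output is correct. Call a surviving configuration *heavy* if its weight is positive and at least $\theta$. The live states are exactly the states used by heavy configurations. Two distinct configurations use different states at some variable. Hence the test in step 2 passes exactly when the heavy configurations have distinct tags, and the output is then the set of heavy configurations.

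Note that $V(\gamma)$ is the best surviving weight with tag $\gamma$. Suppose the test passes. If $\theta>0$, exactly $L$ tags have $V(\gamma)\ge\theta$. The output then consists of the $L$ best survivors, which form $A$. If $\theta=0$, the output consists of all survivors of positive weight, and there are fewer than $L$. It contains $A$, so $|A|<L$. Thus $A$ includes every configuration of positive weight in $R$, and again the output is $A$.

Finally we bound the number of calls. Suppose the members of $A$ have distinct tags. If $|A|=L$, then $\theta$ is the least weight in $A$, and otherwise $\theta=0$. In both cases the heavy configurations are exactly $A$, so the test passes.

Imagine that all random bits are drawn in advance. Two distinct configurations receive the same parity with probability $1/2$, independently in each round. After $r$ rounds, some two members of $A$ share a tag with probability at most $L^22^{-r-1}$. The expected number of calls is therefore at most
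$$1+\sum_{r\ge0}\min\{1,L^22^{-r-1}\}\le2\log L+3.\qquad\square$$

For larger $M$, we need to divide a set so that each part receives half of its $L$ best members. A split on one variable cannot always do this: consider binary configurations that each have a single 1. We split in lexicographic order instead.

Fix an order on the states of each variable. An *interval* of a box $B$ is a set $\{x\in B:u\le x\le v\}$, where $u\le v$ are members of $B$ and configurations are compared lexicographically.

*Interval lemma:* An interval of a box of width $t$ has an encoded model with at most $t+2$ states per variable.

*Proof:* Let $Y_i=(x(i),a_i,b_i)$. The flag $a_i$ records whether $x$ agrees with $u$ on the first $i$ variables, and $b_i$ does the same for $v$. Set $a_0=b_0=1$. The flags are determined by the preceding flags and $x(i)$, so factors on consecutive variables can enforce their meaning. Require also that $x(i)\ge u(i)$ when $a_{i-1}=1$, and that $x(i)\le v(i)$ when $b_{i-1}=1$. These conditions express $u\le x\le v$.

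If either flag is 1, then $Y_i$ is the state used by $u$ or the state used by $v$. At most $t$ states have both flags equal to 0. □

Cutting an interval gives two intervals of the same box. The overhead therefore stays at two states, however many cuts are made.

**The Hashed Interval Search (HIS) algorithm, for $q\ge8$:**

1. Put $L=\lfloor q/4\rfloor$ and $h=\lfloor L/2\rfloor$. If $M\le L$, run $\mathsf{TOP}$ on the whole space with parameter $M$ and return its output, sorted by weight.
2. Otherwise run $\mathsf{NARROW}$ on the whole space with $t=q-2$. Regard each resulting box as an interval of itself.
3. For each interval $R$, compute the list $A(R)=\mathsf{TOP}(R,L)$. The key of $R$ is the least weight in $A(R)$ if $|A(R)|=L$, and zero otherwise.
4. Repeat the following $\lfloor M/h\rfloor$ times, stopping early if all keys are zero. Take an interval $R$ of largest key, and cut it immediately after the lexicographically $h$-th member of $A(R)$. Compute the lists and keys of both parts.
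5. Return the best $M$ configurations in the union of the lists, sorted by weight.

Each run of $\mathsf{TOP}$ in steps 3 and 4 starts afresh from the encoding in the interval lemma.

*Claim 3:* With exact calls on encoded models and strict order, the $M$ MPCs can be found by an always-correct algorithm that makes
$$O\big((1+M/q)\log q\big)$$
calls in expectation. Every call has $N$ variables and at most $q$ states per variable. If $M\le q/4$, at most $2\log M+3$ calls are needed in expectation.

*Proof:* The hashing lemma handles $M\le q/4$. For $q<8$, the general bound follows from Claims 1 and 2. In the remaining case we run steps 2–5 of HIS.

By the narrowing lemma, step 2 loses none of the $M$ MPCs. By the interval lemma, every input to $\mathsf{TOP}$ has at most $q$ states per variable.

When an interval of key $\kappa>0$ is cut, each part receives at least $h$ members of its list, all of weight at least $\kappa$. The $L$-th best weight of a subset cannot exceed that of the whole set, so both new keys are at most $\kappa$. By the splitting lemma, every final key is at most $p_{M+1}$. A member of $R\setminus A(R)$ has weight at most the key of $R$. Since $p_M>p_{M+1}$, all $M$ MPCs appear in the lists.

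To count calls, put $s=\lfloor M/h\rfloor$, and note that $h=\lfloor q/8\rfloor$. Step 2 performs at most $s$ splits, so it makes at most $1+2s$ calls and produces at most $1+s$ boxes. Steps 3 and 4 then run $\mathsf{TOP}$ at most $1+3s$ times. Each run makes at most $2\log L+3\le2\log q-1$ calls in expectation. The expected total is at most
$$1+2s+(1+3s)(2\log q-1)\le2(1+3s)\log q.\qquad\square$$

If the variables are numbered along a Hamiltonian path of the graph, as is possible for a grid, HIS adds no edges. More generally we have the following.

*Claim 4:* Suppose we are given a walk in the model's graph that visits every variable at least once and at most $d$ times. With exact calls and strict order, an expected $O((1+4^dM/q)\log q)$ calls suffice, each on a model with the original graph and at most $q$ states per variable. In particular, the general bound of Claim 3 holds without new edges on connected graphs of bounded degree.

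*Proof:* Number the variables in order of first visit. Both encodings pass a small record from one variable to the next, either the two interval flags or the running parity. Pass this record along the walk instead, and let each variable store one copy for each of its visits. The record is updated at first visits and copied unchanged at later ones. Each variable stores the bit $g$ once. This bit must be constant along the walk and equal to the final parity.

All constraints now lie on single variables or existing edges, and each configuration is still represented once. An interval multiplies the number of states by at most $4^d$, and a hashing round multiplies it by at most $2^{d+1}\le4^d$. If $q\ge2\cdot4^d$, the proof of Claim 3 therefore applies with $t=L=\lfloor q/4^d\rfloor$. For smaller $q$, use BN.

In a connected graph of maximum degree $\Delta$, a depth-first traversal of a spanning tree gives $d\le\Delta+1$. □

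### 2.4 Lower bounds

An algorithm is *black-box* if it learns about $P$ only through exact calls. It must output the $M$ MPCs in order for every positive function $P$ satisfying strict order. No factorization of $P$ is assumed, and every variable has exactly $q$ states. Both BMMF and our algorithms are black-box.

*Claim 5:* Let $M<q^{N/2}$.

(a) Suppose a call may return any $Nq$ numbers, each being the maximum of $P$ over a set chosen by the algorithm. Then every always-correct randomized black-box algorithm makes, on some $P$, at least $\dfrac{M\log q}{2q\log(M+1)}$ calls in expectation.

(b) Every deterministic black-box algorithm that calls only on boxes makes, on some $P$, either more than $N/2$ calls, or at least $\lceil M/q\rceil$ calls that keep all $q$ states of at least $N/2$ variables.

(c) If $N\ge4^M$, every algorithm as in (b) makes at least $2M-4$ calls on some $P$.

*Proof:* Fix distinct background weights in $(0,1)$. To *plant* a configuration is to raise its weight, with the $k$-th planted configuration receiving weight $1+1/k$.

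For (a), plant a uniformly random ordered tuple of $M$ distinct configurations. There are at least $(q^N-M+1)^M\ge q^{NM/2}$ tuples. The maximum over a given set is either one of the $M$ planted weights or the background maximum of that set. A call therefore has at most $(M+1)^{Nq}$ possible answers.

Fix the algorithm's random bits. Different tuples must reach different leaves of the resulting decision tree. By Kraft's inequality, their average depth is at least
$$\frac{(NM/2)\log q}{Nq\log(M+1)}.$$
Averaging over the random bits proves (a).

For (b) and (c), an adversary maintains a box $C$, shrinks it by fixing variables, and plants only inside it. Variables not yet fixed are *free*. Given a call on $B$, the adversary first arranges one of two conditions:

1. $B\cap C$ contains no unplanted configuration.
2. $C\subseteq B$, and every state allowed by $C$ is used by a planted member of $C$.

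It then answers according to the current weights. A configuration $z$ planted later cannot change this answer. Under condition 1, $z\notin B$. Under condition 2, each state of $z$ is used by a heavier member of $B$.

The algorithm cannot stop while fewer than $M$ configurations are planted and $C$ has two unplanted members. Either member could be planted next, and the two choices have different correct outputs.

For (b), start with $C$ equal to the whole space.

- If $B$ is disjoint from $C$, do nothing.
- If $B$ meets $C$ but does not contain it, then $B$ omits a state of a free variable. Fix that variable to the omitted state.
- If $B$ contains $C$, plant any of the $q$ members of $C$ that are constant on the free variables and are not yet planted.

During the first $\lfloor N/2\rfloor$ calls, at least $N/2$ variables remain free, so $|C|>M$. To stop within these calls, the algorithm must cause $M$ plantings. This takes at least $\lceil M/q\rceil$ calls containing $C$, which proves (b).

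For (c), assume $M\ge3$, and start with $C=\{0,1\}^N$ and two opposite corners planted. At all times $C$ will contain either exactly two planted configurations, at opposite corners, or exactly one. Calls disjoint from $C$ need no action. Otherwise proceed as follows.

- Suppose $C$ contains two planted configurations. If $C\subseteq B$, condition 2 holds. If not, fix a free variable so that $C$ becomes disjoint from $B$. One planted configuration remains in $C$.
- Suppose $C$ contains one planted configuration $y$, and $y\notin B$. Choose a free variable at which $B$ omits the state of $y$, and fix it to that state.
- Suppose $C$ contains one planted configuration $y$, and $y\in B$. Let $F$ be the set of free variables at which $B$ allows both 0 and 1. If $F$ includes at least half of the free variables, fix the others to agree with $y$ and plant the corner opposite $y$. This gives condition 2. Otherwise fix the variables in $F$ to agree with $y$, so that $B\cap C=\{y\}$.

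Each call leaves at least half of the free variables free. A planting cannot occur on the first call or on two consecutive calls. After at most $2M-5$ calls, at least 32 variables are therefore free and at most $M-1$ configurations are planted. The algorithm cannot yet stop. □

Part (a) covers calls on encoded models, so Claim 3 is optimal within a factor $O(\log M)$ when $q\le M<q^{N/2}$. If a call of width $u$ costs exactly $T(u/q)^\alpha$ and $N$ is sufficiently large, both alternatives in (b) cost at least $\lceil M/q\rceil T$. Claim 2 is thus optimal within a constant factor for that class of algorithms.

## 3 Approximate max-marginals and ties

We return to calls on boxes, keep the cost assumption, and drop strict order. Condition (2) covers any method that estimates MMs within a factor $e^{\pm\varepsilon}$: multiply its estimates by $e^\varepsilon$ and take $\rho=e^{2\varepsilon}$.

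Claim 1 already shows that BN returns every configuration of weight greater than $\rho\,p_{M+1}$. The error does not accumulate over variables or phases. Since the weight of a single configuration can be evaluated exactly from the factors, we can also certify an exact answer.

*Claim 6:* Suppose calls satisfy (2), and let $K$ be the number of configurations of weight at least $p_M/\rho$. Then $M$ distinct configurations with weights exactly $p_1,\dots,p_M$ can be found deterministically with $O(K)$ calls of total cost $O(1+K/q)\,T$. Neither $K$ nor $\rho$ needs to be known.

*Proof:* Run BN with parameter $M'=M,2M,4M,\dots$, reusing the first table. Stop when the returned list contains $M$ configurations of weight at least the returned $\tau$. Everything outside the list has weight at most $\tau$, so the best $M$ in the list are a correct answer.

Once $M'\ge K$, we have $\tau\le\rho\,p_{M'+1}<p_M$. The list then contains every configuration of weight at least $p_M$, and the test passes. Since $K\ge M$, the parameters used sum to less than $4K$. Claim 2 gives the bounds. □

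With exact calls, we can avoid any dependence on the number of tied configurations. The treatment of ties in [13] may recalculate the MMs up to $N$ times to recover one configuration. The next result pays for $O(N)$ such calculations in total.

*Claim 7:* With exact calls and arbitrary ties, $M$ distinct configurations with weights $p_1,\dots,p_M$ can be found deterministically at total cost $O(N+M/q)\,T$.

*Proof:* Run BN. If its list contains $M$ configurations of weight at least $\tau$, we are done. Otherwise fewer than $M$ configurations have weight greater than $\tau$, since all of those are in the list. Then $p_M\le\tau\le p_{M+1}$, so $\tau=p_M$. Call a configuration *good* if its weight is at least $\tau$. It suffices to find any $M$ good configurations, and to use them to fill the places left after those of weight greater than $\tau$.

We run a phase for each power of two $t<q$, in decreasing order, starting from the whole space. Phase $t$ receives disjoint boxes of width at most $2t$ that together contain at least $M$ good configurations. It processes them one at a time, depth first, as follows.

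- Make a call and delete all states with MM below $\tau$. This loses no good configuration. Drop the box if nothing remains.
- If the width is now at most $t$, set the box aside.
- Otherwise divide a row with more than $t$ states into two parts whose sizes differ by at most one, and process the two children recursively.

Each part has between $h=\lceil t/2\rceil$ and $t$ states. Hence every child contains at least $h$ good configurations, and no variable is split twice on one branch. End the phase when all boxes have been processed, or as soon as $\lceil M/h\rceil$ children have been set aside. In both cases the boxes set aside contain at least $M$ good configurations, and we pass them to the next phase. After phase $t=1$, they are single good configurations.

At the end of a phase, the splits whose subtrees are finished are no more numerous than the children set aside. The remaining splits lie on one branch, so there are at most $N$ of them. The family grows by at most $2M/t+1$ boxes in phase $t$, and therefore enters that phase with at most $1+2M/t+\log(q/t)$ boxes. The total cost is
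$$\sum_t O\big(N+M/t+\log(q/t)\big)\,T\,(2t/q)^\alpha=O(N+M/q)\,T.\qquad\square$$

## 4 Discussion

With exact MMs and strict order, the $2M$ calculations of BMMF can be replaced by an expected $O((1+M/q)\log q)$ calculations on encoded models. Under the cost assumption, they can instead be replaced by calculations on restrictions of the original model that together cost as much as $O(1+M/q)$ full ones.

These gains grow with $q$, and there is no asymptotic gain when all calls must use binary variables. We have not tuned the constants or run experiments, and we claim no improvement over traceback methods when a junction tree is available. Encoded models need not preserve special properties of the factors, such as submodularity, and their parity constraints may be difficult for loopy belief propagation. BN only deletes states, so it is the more natural choice in that setting. Its guarantees require (2), which loopy belief propagation does not satisfy in general.

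Two questions remain open. The first is whether the factor $\log q$ in Claim 3 can be removed. The second is whether an algorithm that inspects the factors of a pairwise model can beat the black-box bounds of Claim 5.

## References

[1] D. Batra. An efficient message-passing algorithm for the M-best MAP problem. In *Proceedings UAI*, 2012. arXiv:1210.4841.

[2] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *Proceedings ICML*, 2013. arXiv:1302.6677.

[3] N. Flerova, R. Marinescu, and R. Dechter. Searching for the M best solutions in graphical models. *JAIR*, 55:889–952, 2016.

[4] M. Fromer and A. Globerson. An LP view of the M-best MAP problem. In *Proceedings NIPS*, 2009.

[5] H. W. Hamacher and M. Queyranne. K best solutions to combinatorial optimization problems. *Annals of Operations Research*, 4:123–143, 1985.

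[6] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7):401–405, 1972.

[7] D. Nilsson. An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, 8:159–173, 1998.

[8] G. Pesant. A regular language membership constraint for finite sequences of variables. In *Proceedings CP*, 2004.

[9] K. Pillutla, V. Roulet, S. M. Kakade, and Z. Harchaoui. A smoother way to train structured prediction models. In *Proceedings NeurIPS*, 2018. arXiv:1902.03228.

[10] A. Sixtus and S. Ortmanns. High quality word graphs using forward-backward pruning. In *Proceedings ICASSP*, 1999.

[11] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

[12] D. Weiss, B. Sapp, and B. Taskar. Structured prediction cascades. arXiv:1208.3279, 2012.

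[13] C. Yanover and Y. Weiss. Finding the M most probable configurations using loopy belief propagation. In *Proceedings NIPS*, 2003.
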